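\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\textup{vert}}
\newcommand{\xc}{\textup{xc}}
\newcommand{\conv}{\textup{conv}}
\newcommand{\cone}{\textup{cone}}
\newcommand{\forb}{\textup{forb}}
\newcommand{\free}{\textup{free}}
\newcommand{\spn}{\textup{span}}
\newcommand{\eps}{\varepsilon}

\title{Forbidden vertices of totally unimodular polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forbidden-vertices problem asks for a cheapest vertex of a polytope outside a given list. It is $\mathcal{NP}$-hard in general and polynomially solvable for 0-1 polytopes. We solve it in polynomial time for every polytope defined by a totally unimodular matrix, with arbitrary right-hand sides and arbitrary degeneracy. As a consequence, the $k$ best basic solutions of a totally unimodular linear program can be found in time polynomial in $k$ and the input size. The same holds for all matrices with at most two nonzeros per column, where we also obtain a compact extended formulation. For both classes, a single additional constraint makes the problem $\mathcal{NP}$-hard.
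\end{abstract}

\section{Introduction}

We write $\VV(P)$ for the vertex set of a rational polytope $P$ and $\xc(P)$ for its extension complexity. For $X\subseteq\VV(P)$, we set $\forb(P,X):=\conv(\VV(P)\setminus X)$. The following problem is due to Angulo, Ahmed, Dey and Kaibel \cite{AADK}.

\begin{definition}
An instance of the forbidden-vertices problem consists of a polytope $P$, a list $X\subseteq\VV(P)$ and a vector $c$. The task is to minimize $c^\top x$ over the vertices outside $X$, or to report that there are none.
\end{definition}

In \cite{AADK}, the problem is shown to be $\mathcal{NP}$-hard in general and polynomially solvable for 0-1 polytopes. Polytopes given by a totally unimodular (TU) matrix and an integral right-hand side are also treated there, but for a different problem, in which every \emph{lattice point} outside $X$ is admissible. Algorithms for the $k$ best integer flows \cite{Hamacher,KSS} likewise rank lattice points. This does not help with vertices, since exponentially many lattice points can be cheaper than the second-best vertex.

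Ranking the vertices of a linear program goes back to Murty \cite{Murty}, who inspects all neighbors of the vertices found so far. This is efficient in the absence of degeneracy, but already in a transportation polytope a vertex can have exponentially many neighbors. Efficient algorithms that list vertices \emph{without regard to cost} were given by Provan \cite{Provan} for network polyhedra and their duals, and by Elbassioni and Makino \cite{EM} for covering polyhedra $\{x\geq0:\ Ax\geq\mathbf 1\}$ with a 0-1 TU matrix $A$. These algorithms may produce exponentially many vertices before the one we seek.

Throughout, we consider nonempty polytopes of the form
\begin{equation}\label{form}
P=\{x\in\RR^E:\ Ax=b,\ \underline x\leq x\leq\overline x\}
\end{equation}
with rational data and $n:=|E|$. Adding slacks and redundant bounds brings any polytope to this form and preserves total unimodularity. Our results are as follows.

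\begin{itemize}
\item Section~\ref{hard} derives two hardness statements from known results. They mark the limits of what follows.
\item Section~\ref{tu} contains the main result: the forbidden-vertices problem is polynomially solvable whenever $A$ is TU.
\item Section~\ref{app} applies this to $k$-best basic solutions and to all-different problems. Section~\ref{gen} treats arbitrary matrices with at most two nonzeros per column.
\end{itemize}

Table~\ref{tab} gives the resulting classification. Removing a \emph{face} from an explicitly given 0-1 polytope, the case left open in \cite{AADK}, is not settled here.

\begin{table}[ht]
\footnotesize\centering
\begin{tabular}{c|ccc}
 & $A$ is TU & Two nonzeros per column & Either, plus one row\\ \hline
$X$ is a list & Polynomial (Thm.~\ref{main}) & Polynomial (Thm.~\ref{two}) & $\mathcal{NP}$-hard (Prop.~\ref{onerow})\\
$X$ is a face & $\mathcal{NP}$-hard (Prop.~\ref{face}) & $\mathcal{NP}$-hard (Prop.~\ref{face}) & $\mathcal{NP}$-hard
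\end{tabular}
\caption{Complexity of forbidding vertices of (\ref{form}).}\label{tab}
\end{table}

As in \cite{EM}, we use Seymour's decomposition \cite{Seymour}. Graphic pieces are handled by a prefix argument descended from Yen \cite{Yen} and Lawler \cite{Lawler}, and cographic pieces by guessing and uncrossing in the spirit of \cite{GR,NSZ}. The new ingredient is that, at each piece, a \emph{constant} number of cheaper vertices reveals all that must be guessed. We make no attempt to optimize the exponent of the running time.

Let $\free(x):=\{e:\ \underline x_e<x_e<\overline x_e\}$. A point $x\in P$ is a vertex if and only if the columns indexed by $\free(x)$ are linearly independent. To break ties, we define the \emph{cost} of $x$ as $(c^\top x,x_1,\ldots,x_n)$, compared lexicographically, and we pad subvectors with zeros. Cost is linear and injective, so every nonempty polytope has a unique cheapest point, which linear programming finds.

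To \emph{guess} an object means to try polynomially many possibilities for it. Wrong guesses are harmless by the next lemma.

\begin{lemma}\label{next}
Suppose that, whenever $X$ consists of the $k\geq1$ cheapest vertices of $P$, we can compute in polynomial time a list of points containing the next cheapest vertex, if there is one. Then the forbidden-vertices problem for $P$ is polynomially solvable.
\end{lemma}
\begin{proof}
The next vertex is the cheapest point of the list that is a vertex and is not in $X$. Hence we can generate the vertices in order. Given any forbidden list $X'$, we stop at the first vertex outside $X'$, after at most $|X'|+1$ rounds.
\end{proof}

\section{Hard cases}\label{hard}

The node-arc incidence matrix of a digraph is TU and has two nonzeros per column. Both statements below use such matrices. The first adapts \cite[Theorem 11]{AADK}.

\begin{proposition}\label{onerow}
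The forbidden-vertices problem is $\mathcal{NP}$-hard when $A$ is an incidence matrix with one additional row.
\end{proposition}
\begin{proof}
Given a digraph with integer arc weights $a$ and a list of its negative cycles, it is $\mathcal{NP}$-complete to decide whether another negative cycle exists \cite{KBBEG}. The circulations $x\geq0$ with $a^\top x=-1$ form a polyhedron whose vertices are the points $\chi_C/|a(C)|$, where $C$ is a negative cycle. These satisfy $\mathbf 1^\top x\leq n$. Every vertex created by adding the bounds $x_e\leq n+1$ has $\mathbf 1^\top x>n$. So it suffices to forbid the listed cycles and minimize $\mathbf 1^\top x$.
\end{proof}

The second statement rests on an idea from \cite{FLM}. It contrasts with the tractability of removing a face from a TU polytope with 0-1 vertices \cite{AADK}.

\begin{proposition}\label{face}
Minimizing a linear function over $\VV(P)\setminus\VV(F)$, where $F$ is a face of $P$, is $\mathcal{NP}$-hard when $A$ is an incidence matrix.
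\end{proposition}
\begin{proof}
Let $P$ consist of the unit $s$-$t$ flows with capacities $n+1$. Its vertices with $\mathbf 1^\top x\leq n$ are exactly the simple $s$-$t$ paths. Let $F$ be given by $x_f=0$. Deciding whether some simple $s$-$t$ path uses the arc $f$ is $\mathcal{NP}$-complete \cite{FHW}.
\end{proof}

\section{Totally unimodular polytopes}\label{tu}

\begin{theorem}\label{main}
If $A$ is TU, then the forbidden-vertices problem for (\ref{form}) is solvable in polynomial time.
\end{theorem}

We use Lemma~\ref{next}. For the rest of this section, $w$ is the vertex we seek, and $X\neq\emptyset$ is the set of all vertices cheaper than $w$. After a translation, $b=0$. We may assume that $A$ has no zero column, since we can duplicate a variable and equate the two copies.

We first decompose $A$ along a tree, then solve a problem at a single node of the tree, and finally combine the nodes.

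\subsection{Decomposition}

A \emph{configuration} is a finite set of nonzero, pairwise nonparallel vectors, each considered up to scaling. It is regular, graphic, cographic or $R_{10}$ if its matroid is. A \emph{triangle} is a configuration of three vectors spanning a plane. We need two classical facts; see \cite{Oxley} and \cite[Chapters 19--21]{Schrijver}.

First, the real representation of a regular matroid is unique up to linear isomorphism and scaling of vectors. In particular, a regular configuration can be identified with the columns of a TU matrix.

Second, Seymour's theorem \cite{Seymour} writes a regular matroid that is not graphic, cographic or $R_{10}$ as a 1-, 2- or 3-sum of smaller regular matroids, which can be found in polynomial time \cite{Truemper}. Gluing representations of the two summands along their common elements gives the following form. Such a configuration $U$ \emph{splits}: there are regular configurations $U_1,U_2\subseteq\spn(U)$ of smaller rank with $U\subseteq U_1\cup U_2$, such that $T:=U_1\cap U_2$ is empty, a single vector or a triangle, and
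$$\spn(U_1)\cap\spn(U_2)=\spn(T).$$

Disconnected configurations also split. So does a connected cographic configuration with a triangle $T$ that is a 3-edge cut $\delta(S)$ of its graph $(V,E')$ with $|S|,|V\setminus S|\geq2$. Indeed, the ranks of $E'[S]\cup T$ and $E'[V\setminus S]\cup T$ are at least three and add up to $\operatorname{rank}(U)+2$. This refinement also appears in \cite{AF}.

Starting from the columns of $A$, we split as long as possible. We maintain a tree whose nodes are configurations and whose edges are labeled by the sets $T$. Every vector or triangle of $U$ lies in $U_1$ or in $U_2$, so the old tree edges can be reattached after each split. A split replaces a rank $r$ by ranks $r_1,r_2<r$ with $r_1+r_2\leq r+2$, so there are $\mathcal O(n)$ splits. At all times, the rank of $A$ is the sum of the ranks of the nodes minus the sum of the ranks of the labels. Consequently,
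\begin{equation}\label{glue}
\text{the spans of the two parts of the tree at an edge labeled $T$ meet in $\spn(T)$.}
\end{equation}

We make three modifications, which preserve (\ref{glue}).
\begin{itemize}
\item For each triangle $T$ that labels edges at a cographic node $\nu$, we move these edges to a new graphic node with configuration $T$, and join that node to $\nu$ by one edge labeled $T$.
\item We attach each variable as a leaf to a node containing its column, with that column as the label.
\item For each vector of each node, we attach in the same way a new variable that is fixed to zero and has this vector as its column.
\end{itemize}
From now on, ``node'' refers to a nonleaf node of the tree.

Each tree edge partitions $E$ into two \emph{sides} $D$ and $\overline D$. We write $T_D$ for its label and set $W_D:=\spn(T_D)$. The \emph{boundary} of $y\in\RR^D$ is $\partial y:=A_Dy$. Let
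$$P_D:=\{y\in\RR^D:\ \underline x_D\leq y\leq\overline x_D,\ \partial y\in W_D\}.$$
A point $y\in P_D$ is \emph{basic} if the columns indexed by $\free(y)$ are independent. Its \emph{type} is the subspace
$$L(y):=\spn(A_{\free(y)})\cap W_D.$$
This is the direction space of $\partial F$, where $F$ is the minimal face of $P_D$ containing $y$. If $y$ is basic, then $\partial$ is injective on $F$. The sides \emph{around} a node are those of its incident edges that do not contain it. They partition $E$.

\begin{lemma}\label{sides}
\textup{(a)} Let $D_0,\ldots,D_r$ be the sides around a node, or the two sides of an edge. Then $x\in P$ if and only if $x_{D_i}\in P_{D_i}$ for all $i$ and $\sum_i\partial x_{D_i}=0$. Such an $x$ is a vertex if and only if all $x_{D_i}$ are basic and the sum of their types is direct.

\textup{(b)} The type of any $y\in P_D$ is spanned by a subset of $T_D$.
\end{lemma}
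\begin{proof}
By (\ref{glue}), every $h\in\ker A$ has $\partial h_{D_i}\in W_{D_i}$. Applying this to $x$, and to kernel vectors supported on $\free(x)$, gives (a).

Part (b) is clear unless $T_D$ is a triangle. In that case, let $\overline D,D_1,\ldots,D_r$ be the sides around a node. By (\ref{glue}), we have $L(y)=W_D\cap\sum_{i\geq1}L(y_{D_i})$, and by induction the sum is spanned by vectors of the node. Suppose that $L(y)$ is a line containing no vector of $T_D$. Take a minimal set of these vectors whose span contains $L(y)$, and contract all but one of them. The remaining one and $T_D$ form a $U_{2,4}$ minor, contradicting regularity.
\end{proof}

Let $Q$ be a face of $P_D$. We call $y\in Q$ \emph{optimal in $Q$} if it is the cheapest point of $Q$ with boundary $\partial y$. Note that
\begin{equation}\label{opt}
\text{if $y$ is optimal in $Q$, then so is every point of the minimal face containing $y$.}
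\end{equation}
Indeed, each such point occurs with positive weight in a convex combination equal to $y$, so improving it would improve $y$.

\subsection{A single node}

Fix a node with sides $D_0,\ldots,D_r$ around it. We allow $D_0$ to be an additional empty side with empty label. We abbreviate $w_{D_i}$, $P_{D_i}$, $T_{D_i}$ and $W_{D_i}$ to $w_i$, $P_i$, $T_i$ and $W_i$, and we denote by $F_i$ the minimal face of $P_i$ containing $w_i$.

\begin{proposition}\label{node}
For $i=1,\ldots,r$, let $Q_i$ be a face of $P_i$ in which $w_i$ is optimal. Given $X$, $Q_1,\ldots,Q_r$ and $\partial w_0$, we can compute in polynomial time a list containing $(w_1,\ldots,w_r)$.
\end{proposition}

The proof occupies this subsection. Set $Q_0:=F_0$. This face is used in the analysis only. For $\beta_i\in\partial Q_i$, let $y_i(\beta_i)$ be the optimal point of $Q_i$ with boundary $\beta_i$. It is basic, because cost is injective. The \emph{cell} $C_i(\beta_i)$ is the image under $\partial$ of the minimal face containing $y_i(\beta_i)$. Its direction space is $L_i(\beta_i):=L(y_i(\beta_i))$.

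By (\ref{opt}), the cells form a polyhedral subdivision of $\partial Q_i$, and $y_i$ is affine on each cell. By Lemma~\ref{sides}(b), every edge of a cell is parallel to a vector of $T_i$. Hence a point $\beta_i$ lies in a bounded number of cells, each with a bounded number of faces. For $i\geq1$, these are computable by parametric linear programming: they are the cells $C_i(\beta_i+\eps d)$, where $d$ is $0$, $\pm t$ or $\pm t\pm t'$ with $t,t'\in T_i$. Here and below, $\eps>0$ is sufficiently small.

A \emph{state} is a tuple $\beta=(\beta_0,\ldots,\beta_r)$ with $\beta_i\in\partial Q_i$ and $\sum_i\beta_i=0$. It lifts to the point $(y_i(\beta_i))_i$ of $P$, whose cost $\varphi(\beta)$ is convex in $\beta$. The \emph{cell of $\beta$} consists of the states $\gamma$ with $\gamma_i\in C_i(\beta_i)$ for all $i$. Lifting is an affine bijection from this cell onto the minimal face of $P$ containing the lift of $\beta$.

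The state $\omega:=(\partial w_i)_i$ lifts to $w$, so it suffices to find $\omega$. We call a state \emph{known} if it lifts to a member of $X$. An \emph{improving edge} is a one-dimensional cell at $\omega$ along which $\varphi$ decreases. Its other endpoint is known.

A \emph{region} is the set of states $\gamma$ with $\gamma_i\in\Sigma_i$ for all $i$, where each $\Sigma_i$ is a convex union of cells and contains $\omega_i$. A region contains the cell of each of its states. We use three observations.

\begin{itemize}
\item[(R1)] The cheapest state of a region lifts to a vertex, so it is either $\omega$ or known. If it is $\omega$, then we find $\omega$ from $\Sigma_1,\ldots,\Sigma_r$ by linear programming, with $\gamma_0$ fixed to $\omega_0$.
\item[(R2)] If the cheapest state $\gamma$ of a region is not $\omega$, then the region contains an improving edge. Indeed, $\varphi$ is affine on the cell of $\omega+\eps(\gamma-\omega)$, and $\omega$ is a vertex of this cell but not its cheapest point.
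\item[(R3)] Given the known endpoint $v$ and the direction $g$ of an improving edge, we can guess $\omega$. Indeed, the sum of the spaces $L_i(\omega_i)$ is direct, so $g_i\notin L_i(\omega_i)$ for some side $i$, which we call \emph{blocking}. Since $Q_0=F_0$, we have $i\neq0$. The cell $C_i(\omega_i)$ is a face of a cell containing $v_i$, so it can be guessed, and it meets the line $v_i+\RR g_i$ only in $\omega_i$.
\end{itemize}

Applying (R1) and (R2) to the set of all states, we may assume that an improving edge exists.

If the node is $R_{10}$, then it has rank five and no triangles. The direction of an edge is then a minimal linear dependency among the lines $W_i$, and involves at most six sides. We guess it and apply (R3). Two cases remain.

\subsubsection{Graphic nodes}

Here $T_i$ is empty, an edge or a triangle of a graph. Let $N_i$ be its set of endpoints. We identify $W_i$ with the vectors supported on $N_i$ whose entries sum to zero. Form the bipartite graph with an arc $(i,a)$ for each side $i$ and each $a\in N_i$. States are circulations in this graph.

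Call $(i,a)$ \emph{free} in a cell of side $i$ if coordinate $a$ is not constant on that cell. Call it free at a state $\beta$ if it is free in $C_i(\beta_i)$. By Lemma~\ref{sides}(b), the direction space of the cell of $\beta$ consists of the circulations supported on free arcs.

Let $[v,\omega]$ be an improving edge with midpoint $m$. The arcs free at $m$ include those free at $v$ or at $\omega$. They contain exactly one undirected cycle
$$Z=(j_0,a_0,j_1,a_1,\ldots,j_p,a_p),$$
and $\omega-v$ is a nonzero circulation along $Z$. Since the arcs free at $\omega$ form a forest, we may assume that $(j_0,a_0)$ is not free at $\omega$. Then $j_0$ is blocking. We guess $v$, $j_0$, $a_0$, $C_{j_0}(\omega_{j_0})$, the orientation of $\omega-v$, and the spaces $L_0(v_0)$ and $L_0(m_0)$.

For $1\leq q\leq p$, let $\pi_q:=(j_0,a_0,\ldots,a_{q-1},j_q)$. Delete $j_0$ and $j_q$ from the graph of arcs free at $m$, and let $K_q$ be the component containing $a_0$. It is a tree, and the only arcs free at $m$ that leave it are $(j_0,a_0)$ and $(j_q,a_{q-1})$. Call an arc \emph{closed} if it has an end in $K_q$ and is not free at $m$. We define a region $\Sigma^q$ as follows.
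\begin{itemize}
\item Side $j_0$ is restricted to $C_{j_0}(\omega_{j_0})$.
\item Any other side $i$ with a closed arc is restricted to the union of the cells that contain $v_i$ and in which no closed arc is free.
\item The remaining sides are not restricted.
\end{itemize}
Each union in the second item includes $C_i(m_i)$, and hence $\omega_i$. It is convex because $|N_i|\leq3$, so its cells lie on a single line through $v_i$.

We can compute $\Sigma^q_1,\ldots,\Sigma^q_r$ from $\pi_q$. Indeed, for $j_1,\ldots,j_{q-1}$ we know the direction from $v$ to $m$, and hence the arcs free at $m$. Sides off $Z$ have the same free arcs at $v$ and at $m$. The sides $j_{q+1},\ldots,j_p$ have no free arc into $K_q$ at either state. This determines $K_q$ and the closed arcs.

Every $\gamma\in\Sigma^q$ agrees with $\omega$ on the closed arcs and on $(j_0,a_0)$. By flow conservation in the tree $K_q$, it agrees with $\omega$ on all arcs having an end in $K_q$. Therefore we can read off $\pi_q$ by following the support of $\gamma-v$ from $(j_0,a_0)$. In particular, $\pi_q$ can be guessed whenever $\Sigma^q$ contains a known state.

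If $\Sigma^p$ contains a known state, we guess $\pi_p$ and $a_p$, which gives $Z$, and apply (R3). Otherwise, let $q$ be least such that $\Sigma^q$ contains no known state. We guess $\pi_{q-1}$ if $q>1$, and then $a_{q-1}$ and $j_q$. Now (R1) yields $\omega$.

\subsubsection{Cographic nodes}

Here the linear dependencies among the vectors $t_f$ of the node are the potential differences along the edges $f$ of a connected loopless graph. By construction, each triangle $T_i$ is the set of edges at a point of degree three, its \emph{center}, and no two sides have the same center. Also, every edge is the label of some side.

Subdivide each edge $f$ into one edge for each side $i$ with $t_f\in T_i$, placing the edges of a triangle next to its center. Let $N$ be the set of all points of the subdivided graph other than the centers, and let $N_i\subseteq N$ be the set of endpoints of the edges of side $i$. For a potential $x\in\RR^N$, put, with suitable signs on the vectors $t_f$,
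$$\beta_i=(x_a-x_b)t_f\ \text{ if }N_i=\{a,b\},\qquad \beta_i=\sum_{a\in N_i}x_at_{f(a)}\ \text{ if }|N_i|=3.$$
In the second case, $f(a)$ is the edge leading to $a$, and $\sum_at_{f(a)}=0$. This identifies the potentials modulo constants with the tuples in $\prod_iW_i$ that sum to zero. We regard states as potentials.

The vectors of $T_i$ correspond to the directions $\chi_{\{a\}}$ with $a\in N_i$. So each cell of side $i$ partitions $N_i$ into \emph{blocks}, and its direction space consists of the potentials that are constant on each block. Passing to a face of the cell can only merge blocks.

For $U\subseteq N$, let $\rho(U)$ be the derivative of $\varphi$ at $\omega$ in direction $\chi_U$, with $\rho(U)=\infty$ if this direction is infeasible. If $\rho(U)$ is finite, we say that side $i$ \emph{links} $a$ and $b$ under $U$ if they share a block of its cell at $\omega+\eps\chi_U$. The connected components of these links are the \emph{classes} of $U$. The direction space of the cell of $\omega+\eps\chi_U$ consists of the potentials constant on classes, and it contains $\chi_U$. We call $U$ a \emph{bond} if its classes are $U$ and $N\setminus U$. The improving edges correspond to the bonds with $\rho(U)<0$, which we also call improving.

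\begin{itemize}
\item[(B1)] \emph{The function $\rho$ is submodular.} Given the possible edge directions of cells, the derivative of $\varphi$ at $\omega$ is linear on each cone of feasible potentials with a fixed ordering of coordinates. Its value at $\chi_U+\chi_V$ is thus $\rho(U\cup V)+\rho(U\cap V)$, and by convexity it is at most $\rho(U)+\rho(V)$. This argument is due to Lov\'asz \cite{Lovasz}.
\item[(B2)] \emph{Let $\rho(U)$ and $\rho(U')$ be finite, and let side $i$ link $a,b$ under $U$. If $a,b\in U\subseteq U'$, or if $a,b\notin U\supseteq U'$, then it links them under $U'$.} Since $|N_i|\leq3$, the restriction of $\chi_{U'}$ to $N_i$ either equals that of $\chi_U$ or is constant.
\item[(B3)] \emph{If $N\setminus U$ is a class of $U$, then the other classes are bonds, and their values of $\rho$ add up to $\rho(U)$. If $U$ is a class, the same holds for the complements of the other classes.} Consider the cone at $\omega$ of the cell of $\omega+\eps\chi_U$. It is pointed, and $\chi_U$ is in its relative interior. So its facets have the form $x_a\geq x_b$ with $a\in U$ and $b\notin U$. In either case it is an orthant with the stated rays, and $\varphi$ is affine on the cell.
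\end{itemize}

An improving bond $V$ leads to a known state $v_V=\omega+\alpha_V\chi_V$. For two improving bonds, the potential $v_V-v_{V'}$ has at most four level sets. The set $V$ is a union of level sets unless
\begin{equation}\label{star}
\alpha_V=\alpha_{V'},\qquad V\cap V'\neq\emptyset,\qquad V\cup V'\neq N.
\end{equation}
By (R3), we may thus assume that (\ref{star}) holds for all improving bonds $V,V'$.

Let $B$ be a bond minimizing $\rho$. We claim that
\begin{equation}\label{uncross}
\text{each improving bond $V$ admits improving bonds $V^-\subseteq V\cap B$ and $V^+\supseteq V\cup B$.}
\end{equation}
By (B1), $\rho(V\cup B)$ and $\rho(V\cap B)$ are finite. By (B2) and (\ref{star}), $V\cup B$ is one of its own classes. So (B3) writes $\rho(V\cup B)$ as a sum over bonds, any two of which cover $N$. By (\ref{star}), at most one of them is improving, and hence $\rho(V\cup B)\geq\rho(B)$. Now (B1) gives $\rho(V\cap B)\leq\rho(V)<0$. By (B2) and (\ref{star}), the complement of $V\cap B$ is a class of $V\cap B$, so (B3) provides $V^-$. Negating all potentials complements all sets, and the same argument then provides $V^+$.

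We now guess a region with no improving edge. A blocking side for the edge of $B$ has a block at $\omega$ that contains some $s\in B$ and some $t\notin B$. We restrict this side to its cell at $\omega$, which is guessed as in (R3). This excludes all bonds that separate $s$ from $t$.

Next we exclude the improving bonds that avoid $s$, assuming there are any. Since $B$ is a class, we can write $B=\{b_0,\ldots,b_p\}$ with $b_0=s$, so that for each $h\geq1$ some side $j_h$ links $b_h$ to an earlier element under $B$. Call this link $h$. A bond $V$ \emph{spares} $q$ if it avoids $b_0,\ldots,b_q$ and the sides $j_1,\ldots,j_q$ also provide links $1,\ldots,q$ under $V$.

By (\ref{uncross}), some improving bond contained in $B$ spares $0$. Choose an improving bond $V\subseteq B$ that spares the largest possible $q$. As $V\neq\emptyset$, we have $q<p$. We guess $v_B$, $v_V$ and $j_{q+1}$. By (\ref{star}), $B\setminus V$ is the lower level set of $v_V-v_B$, so we know this set. We impose two kinds of restrictions.
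\begin{itemize}
\item Each side $i$ with $|N_i\cap(B\setminus V)|\geq2$ is restricted to its cell at $(v_B+v_V)/2$. At most one of $\chi_B$ and $\chi_V$ is nonconstant on $N_i$. So this is its cell at $\omega+\eps\chi_B$ or at $\omega+\eps\chi_V$. It contains $\omega_i$ and retains those links among $1,\ldots,q$ that side $i$ provides.
\item Side $j_{q+1}$ is restricted to its cell at $\omega+\eps\chi_B$. This cell contains the corresponding component of $v_B$, so it can be guessed.
\end{itemize}
A side that is restricted several times receives the intersection of the cells, which is again a cell.

Suppose that the edge of an improving bond $V'\not\ni s$ obeys these restrictions. Then links $1,\ldots,q+1$ persist under $V'$. So $b_0,\ldots,b_{q+1}$ lie in one class, and $V'$ spares $q+1$. By (B2), the improving bond $(V')^-\subseteq B$ spares $q+1$ as well, contradicting the choice of $q$.

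Symmetrically, using the bonds $V^+$, we guess restrictions that exclude all improving bonds containing $t$. Every bond avoids $s$, contains $t$, or separates the two. Hence no improving edge remains, and (R2) and (R1) yield $\omega$. This completes the proof of Proposition~\ref{node}. \qed

\subsection{Combining the nodes}

Call a side $D$ \emph{clean} if $w_D$ is optimal in $P_D$, and \emph{dirty} otherwise. Leaves are clean, since $A$ has no zero column. Any side containing a dirty side is dirty.

If $D$ is dirty, consider the face of $P$ obtained by fixing all variables of $\overline D$ that are at a bound in $w$. It contains a point cheaper than $w$, and hence a vertex $u\in X$. We call $u$ a \emph{witness} for $D$. Note that $\partial u_D-\partial w_D\in L(w_{\overline D})$.

We want to apply Proposition~\ref{node} with $Q_i=P_i$ for the clean sides and $Q_i=F_i$ for the dirty ones. There may be many dirty sides, so we cannot guess their faces one at a time. The next lemma shows that two witnesses reveal all but two of them.

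\begin{lemma}\label{witness}
Let $J$ be a nonempty set of dirty sides around a node, with witnesses $u^j$ for $j\in J$. There are $p,q\in J$, possibly equal, such that $z:=(u^p+u^q)/2$ satisfies $z_i\in F_i$ for all $i\neq p,q$, and $z_i$ lies in the relative interior of $F_i$ for all $i\in J\setminus\{p,q\}$.
\end{lemma}
\begin{proof}
For $i\neq j$ we have $u^j_i\in F_i$, so the first property holds for any $p,q$. Put $d_{ij}:=\partial u^j_i-\partial w_i$. Then $d_{ij}\in L(w_i)$ for $i\neq j$, and
$$-d_{jj}=\sum_{i\neq j}d_{ij}.$$
The sum of the types $L(w_i)$ is direct. So if $d_{jj}=0$ for some $j$, then $u^j_i=w_i$ for all $i\neq j$, and we take $p=q=j$.

Otherwise, each $d_{jj}$ is a nonzero vector of $L(w_{\overline{D_j}})$. This space meets $L(w_j)$ trivially, so $F_j$ is a point or a segment for all $j\in J$. Points need no attention. Let $J'\subseteq J$ index the segments, and assume $J'\neq\emptyset$. For $j\in J'$, the space $L(w_{\overline{D_j}})$ is a line, so $d_{jj}$ is parallel to a vector of the node.

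Scale the vectors of the node to be the columns of a TU matrix, and choose a basis of each $L(w_i)$ among them. After positive scaling, the coordinates of the vectors $-d_{jj}$, $j\in J'$, in the union of these bases form a TU matrix. Let $M$ be its submatrix with rows indexed by $J'$. Then $M_{jj}=0$. For $i\neq j$, the entry $M_{ij}$ is $0$ if $u^j_i=w_i$, and otherwise tells on which side of $w_i$ the point $u^j_i$ lies in $F_i$. It therefore suffices to find $p,q\in J'$ for which
$$K(p,q):=\{i\in J':\ M_{ip}=M_{iq}\neq0\}$$
is empty.

Choose $p,q$ minimizing $|K(p,q)|$, and suppose that $h\in K(p,q)$. Since $M_{hh}=0$, neither $K(p,h)$ nor $K(q,h)$ contains $h$. By minimality, there are $i\in K(p,h)\setminus K(p,q)$ and $i'\in K(q,h)\setminus K(p,q)$. In particular $p\neq q$. Up to signs of rows, the submatrix of $M$ with rows $h,i,i'$ and columns $p,q,h$ is
$$\begin{pmatrix}1&1&0\\1&\lambda&1\\ \mu&1&1\end{pmatrix},\qquad\lambda,\mu\in\{0,-1\}.$$
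If $\lambda$ or $\mu$ is $-1$, it has a $2\times2$ minor equal to $\pm2$. Otherwise its determinant is $-2$. Both contradict total unimodularity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For each side $D$, let $\mathcal B_D$ consist of the points $\partial u_D$ with $u\in X$, together with the intersection points of the lines $\partial u_D+\RR t$ and $\partial u'_D+\RR t'$, where $u,u'\in X$ and $t,t'\in T_D$ are distinct. Thus $|\mathcal B_D|=\mathcal O(|X|^2)$.

If $D$ and $\overline D$ are both dirty, then $\partial w_D\in\mathcal B_D$. Indeed, if one of $L(w_D)$ and $L(w_{\overline D})$ is zero, then one of the two witnesses has boundary $\partial w_D$. Otherwise these types are distinct lines, and the two witnesses give lines that meet in $\partial w_D$.

\emph{The algorithm.} We compute lists $\Lambda_D\subseteq\Gamma_D\subseteq P_D$ for all sides, smaller subtrees first. Each $\Gamma_D$ contains $u_D$ for all $u\in X$. If $D$ is not a leaf, let $D_0=\overline D,D_1,\ldots,D_r$ be the sides around a node. We guess $\partial w_D\in\mathcal B_D$, and we guess $Q_1,\ldots,Q_r$ in one of two ways.
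\begin{itemize}
\item Take $Q_i=P_i$ for all $i$.
\item Guess $p,q\geq1$ and $u^p,u^q\in X$, and put $z:=(u^p+u^q)/2$. Replace $z_p$ and $z_q$ by guessed members of $\Lambda_{D_p}$ and $\Lambda_{D_q}$. If $z_i$ is optimal in $P_i$, take $Q_i=P_i$. Otherwise, let $Q_i$ be the minimal face containing $z_i$.
\end{itemize}
For each guess, we run Proposition~\ref{node} and add to $\Gamma_D$ the outputs that lie in $P_D$. Then, for each boundary in $\mathcal B_D$ and each of the at most five types, we put in $\Lambda_D$ the cheapest basic point of $\Gamma_D$ with this boundary and type, if there is one.

The final list consists of $\Gamma_D\times\Gamma_{\overline D}$ for every tree edge, together with the output of Proposition~\ref{node} at every node, run with $D_0=\emptyset$ and $Q_i=P_i$ for all $i$.

Since $|\Lambda_D|=\mathcal O(|X|^2)$ for every side, the number of guesses is polynomial. The lists $\Lambda_D$ serve only to select faces, so encoding lengths do not accumulate. Hence the running time is polynomial.

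\emph{Correctness.} Suppose that $w$ is not in the final list. We show by induction that $w_D\in\Lambda_D$ whenever $D$ and $\overline D$ are both dirty. Such a $D$ is not a leaf. Let $J$ be the set of dirty sides among $D_1,\ldots,D_r$. Their complements contain $\overline D$ and are thus dirty, so $w_j\in\Lambda_{D_j}$ for all $j\in J$.

By Lemma~\ref{witness} and (\ref{opt}), or trivially if $J=\emptyset$, some guess has $Q_i=F_i$ for $i\in J$ and $Q_i=P_i$ for the other $i\geq1$. Each $w_i$ is optimal in this $Q_i$, because $\partial$ is injective on $F_i$. So Proposition~\ref{node} gives $w_D\in\Gamma_D$.

If $w_D\notin\Lambda_D$, then there is a cheaper basic point $y$ with the same boundary and type. By Lemma~\ref{sides}(a), $(y,w_{\overline D})$ is a vertex cheaper than $w$, so it belongs to $X$. Then $w_{\overline D}\in\Gamma_{\overline D}$ and $w$ is in the final list, contrary to our assumption. This completes the induction.

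If both sides of some edge were dirty, we would now have $w\in\Gamma_D\times\Gamma_{\overline D}$. So every edge has a clean side. Orient each edge away from a clean side, choosing the leaf when there is one. The resulting orientation of the tree has a sink, which is a node with only clean sides around it. At this node, Proposition~\ref{node} puts $w$ in the final list, a contradiction.
\end{proof}

\section{Applications}\label{app}

\subsection{$k$-best basic solutions}

Basic solutions are counted as points, so different bases of a degenerate vertex count once. The feasible set need not be bounded.

\begin{corollary}\label{kbest}
Let $A$ be TU, and suppose that $\min\{c^\top x:\ Ax=b,\ x\geq0\}$ is finite. Then its $k$ best basic feasible solutions, or all of them if there are fewer, can be found in time polynomial in $k$ and the input size.
\end{corollary}
\begin{proof}
Vertices have polynomial encoding length. So for some $\delta>0$ of polynomial length, replacing $c$ by $c+\delta\mathbf 1$ preserves all strict comparisons between vertices. Every recession direction $r$ then has objective value at least $\delta\|r\|_1$. Hence, for some $\Omega$ of polynomial length, every feasible point with a coordinate equal to $\Omega$ is worse than all vertices. Add the bounds $x_e\leq\Omega$ and apply Theorem~\ref{main} up to $k$ times, stopping when a new bound becomes tight.
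\end{proof}

Finiteness cannot be dropped, since otherwise finding the best vertex includes the longest path problem.

The corollary covers degenerate transportation and minimum-cost flow problems. It also covers $\{x\geq0:\ Ax\geq\mathbf 1\}$ for a 0-1 TU matrix $A$. Thus the minimal transversals of a unimodular hypergraph, which \cite{EM} lists in no prescribed order, can be listed in order of any nonnegative weight in incremental polynomial time. The minimal vertex covers of a bipartite graph are a special case.

\subsection{All-different vertices}

\begin{corollary}
Let $P^1,\ldots,P^k\subseteq\RR^n$ be polytopes defined by TU matrices. We can minimize $\sum_ic_i^\top x^i$ over pairwise distinct points $x^i\in\VV(P^i)$ in polynomial time.
\end{corollary}
\begin{proof}
We follow the argument given in \cite{AADK} for 0-1 polytopes. If $x^i$ is not among the $k$ best vertices of $P^i$, then one of those is unused and can replace it. So we compute these lists by Theorem~\ref{main} and solve an assignment problem.
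\end{proof}

\section{Extension to generalized networks}\label{gen}

Finally, let $A$ have arbitrary rational entries, with at most two nonzeros per column. This class contains generalized flows and fractional $b$-matchings, and the vertices need not be integral. Vertex listing for \emph{simple} polyhedra of this kind was studied in \cite{ADP}. Here the prefix argument alone suffices, and it yields a family of faces much like the $X$-separating families of \cite{AADK}.

\begin{theorem}\label{two}
If $A$ has at most two nonzeros per column, then the forbidden-vertices problem for (\ref{form}) is solvable in polynomial time. Moreover, $\xc(\forb(P,X))$ is bounded by a polynomial in $n$ and $|X|$.
\end{theorem}
\begin{proof}
Let $X\neq\emptyset$ be an arbitrary list. We construct in polynomial time a family $\mathcal F$ of faces that avoid $X$ and cover every vertex $w\notin X$ adjacent to some $v\in X$.

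As before, assume that there is no zero column. View the rows as nodes and the columns as edges, where a column with one nonzero is a loop and contributes two to the degree. Fix $v$ and $w$, let $g:=w-v$, and let $I:=\free((v+w)/2)$. The kernel vectors supported on $I$ are the multiples of $g$. Choose $e\in I\setminus\free(w)$, so that $g_e\neq0$.

The component of $I$ containing $e$ has at most one more edge than it has nodes. Repeatedly deleting its nodes of degree one leaves a subgraph $H$ that contains the support of $g$. The deleted edges form trees hanging from $H$, and they are free in $v$. Call a node of $H$ \emph{special} if it is an end of $e$ or has degree at least three in $H$. There are at most four special nodes, each of degree at most four.

Let $R$ be a set of nodes of $H$ containing the ends of $e$. Define the face $F_R\ni w$ by fixing, at their values in $w$, the variable $e$ and all variables outside $I$ that touch $R$ or a tree hanging from $R$. This face is determined by $v$, $e$, $w_e$, $R$ and the edges of $H$ at $R$. For $u\in F_R$, the vector $u-v$ vanishes on those hanging trees, and hence on all edges at $R$ outside $H$.

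We start with $R$ equal to the set of ends of $e$, and grow it along \emph{arms}. An arm is a walk in $H$ that starts with an edge at a special node of $R$ and continues through nonspecial nodes of $R$. There is one arm for each such starting edge at each such node, initially consisting of that edge alone. So there are boundedly many arms. Every edge of $H$ leaving $R$ will be the last edge of an arm.

If $F_R$ avoids $X$, we stop. Otherwise, take $u\in X\cap F_R$ and put $d:=u-v$, so that $d_e=g_e$.
\begin{itemize}
\item Suppose that $d$ vanishes on all edges of $H$ leaving $R$. Then its restriction to the edges of $H$ inside $R$ lies in $\ker A$, and so equals $g$. Thus $w$ is determined, and we stop with the face $\{w\}$.
\item Otherwise, $d$ is nonzero on the last edge of an arm leaving $R$, and hence on that entire arm. This arm is determined by $u$, $v$, its start and its length, by following the support of $d$. We add its end node to $R$. If this node is nonspecial, the arm gains one edge. If it is special, new arms start there.
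\end{itemize}
The process ends, as $R$ grows in each step. At all times, each arm is specified by a member of $X$, a start, a length and at most one further edge. So the final face can be guessed. We let $\mathcal F$ consist of all guesses that give nonempty faces of $P$ avoiding $X$.

The cheapest vertex outside $X$ is either the cheapest vertex of $P$ or adjacent to a member of $X$. Optimizing over $P$ and over each member of $\mathcal F$ therefore solves the problem.

For the second statement, we may assume $X\neq\VV(P)$. Put $G:=\conv(\bigcup_{F\in\mathcal F}F)$. We claim that
$$\forb(P,X)=P\cap\bigcap_{v\in X}\bigl(G+\cone(P-v)\bigr).$$
A linear function is bounded below on $G+\cone(P-v)$ exactly when $v$ minimizes it over $P$. In that case, every vertex $z\notin X$ has a nonincreasing edge path to $v$, and this path meets $G$. By separation, $z\in G+\cone(P-v)$, which gives one inclusion.

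Conversely, take any linear function. If it is minimized over $P$ at a vertex outside $X$, then its minimum over the right-hand side is at least its minimum over $\forb(P,X)$. If it is minimized at some $v\in X$, the same holds because $G\subseteq\forb(P,X)$. This proves the claim. Finally, $\xc(G)\leq|\mathcal F|(2n+1)$ by disjunctive programming \cite{Balas}, and each cone needs at most $2n$ inequalities.
\end{proof}

Both corollaries of Section~\ref{app} hold for this class, with the same proofs. We do not know whether $\xc(\forb(P,X))$ is polynomially bounded for all TU polytopes.

\end{document}
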